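# Minima Selection Without an Ansatz: The Small-Stepsize Stationary Density to All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the minimizers of a loss form a compact manifold $\mathcal M$, gradient noise decides how an optimizer divides its time among them. Li, Shen, Hsieh and He described this selection for the diffusion model of SGD, assuming that the stationary density has the WKB form $c^\varepsilon e^{-V/\varepsilon}$ with a prefactor that converges in $C^2$. For smooth coefficients we prove this assumption. We also strengthen it to a complete expansion in powers of the stepsize, valid with all derivatives on a fixed neighborhood of $\mathcal M$. The theorem is local and allows non-gradient drifts. It replaces ellipticity by the Kalman rank condition, so it covers momentum and certain low-rank noises. The elliptic equation on $\mathcal M$ has exactly one normalized solution, which we express through the invariant density of Katzenberger's limiting diffusion. The main technical step is a derivative estimate for the prefactor that is uniform in the stepsize.

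## 1 Introduction

An over-parameterized model can attain its smallest training loss on a continuum of parameters. The loss cannot distinguish these points, but a stochastic optimizer visits some more often than others. Its stationary distribution records this preference.

For SGD with stepsize $\varepsilon$ on an objective $f$, a standard model is the diffusion

$$dX_t=b(X_t)\,dt+\sqrt{2\varepsilon}\,\sigma(X_t)\,d\mathsf W_t,\qquad D=\sigma\sigma^\top, \tag{1}$$

with $b=-\nabla f$. Other drifts describe methods with momentum.

Li, Shen, Hsieh and He (LSHH below) studied (1) when $D$ is positive definite and the critical set of $f$ is a compact manifold $\mathcal M$ of minimizers. They assume that near $\mathcal M$ the stationary density satisfies

$$p^\varepsilon\propto c^\varepsilon e^{-V/\varepsilon},\qquad c^\varepsilon\to c_0>0\ \text{ in }C^2, \tag{2}$$

where $V$ is the quasi-potential. Their Theorems 3.1 and 3.2 deduce that the limiting measure is proportional to $c_0\det(\partial_r^2V)^{-1/2}d\mathcal M$, and that $c_0$ solves an elliptic equation on $\mathcal M$. They leave (2) unproved (their Remark 2.1). The difficulty is that the drift gives no contraction along $\mathcal M$, while ordinary elliptic estimates lose a power of $\varepsilon$ with each derivative.

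This paper makes the following contributions.

1. For smooth coefficients we prove (2), together with an expansion $c^\varepsilon\sim c_0+\varepsilon c_1+\varepsilon^2c_2+\cdots$ in every $C^k$ norm. In particular, the limiting measure is approached at the optimal rate $\varepsilon$.
2. We remove the global and structural hypotheses. The drift may be non-gradient and may have other attractors. The noise may be degenerate, subject to the Kalman rank condition.
3. We show that the manifold operator of LSHH is conjugate to the Fokker–Planck operator of a diffusion on $\mathcal M$. This determines $c_0$ and every later coefficient uniquely.
4. For smooth single-valley objectives with bounded elliptic noise, we extend the expansion to an open dense subset of $\mathbb R^d$. At the finite smoothness used by LSHH, we obtain their limiting measure without (2).

### 1.1 Related work

**Prefactors at isolated equilibria.** For one stable point and elliptic noise, sharp asymptotics of the invariant density go back to Sheu (1986), Day (1987) and Mikami (1988, 1990). Le Peutrec, Michel and Nectoux (2025) obtain an expansion in all $C^k$ norms, and Nectoux (2026) treats a non-Gibbsian double well. We borrow from this literature the use of the time-reversed drift. At an isolated equilibrium, each transport equation leaves one constant undetermined. On a manifold it leaves a whole function.

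**Invariant measures near manifolds.** Hwang (1980) treats explicit Gibbs densities. For elliptic noise, Mou et al. (2025) prove the logarithmic asymptotics of $p^\varepsilon$ and the regularity of $V$ near a normally contracting manifold, extending Day and Darden (1985). They list the prefactor as a further problem. Our construction of $V$ follows their Hamiltonian approach. The closest work is LSHH, from which we take the idea of closing the transport hierarchy by restriction to $\mathcal M$. We know of no earlier proof of (2) for general non-reversible dynamics with a manifold of equilibria.

**Limiting diffusions on the minimizers.** Katzenberger (1991) derived the limiting motion along a manifold of equilibria. Z. Li, Wang and Arora (2022) computed it for SGD, and Cowsik, Can and Glorioso (2022) did so with momentum. The generator $\mathcal G$ below, and the test functions $\varphi\circ\pi$, come from this work. These results concern weak convergence of paths and do not control densities.

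**Regularity methods.** We use Bernstein's maximum-principle method for degenerate equations (Oleinik and Radkevich 1973) and Kohn's (1973) proof of Hörmander's (1967) theorem. Bedrossian and Liss (2020) obtain parameter-uniform hypoelliptic bounds in a different small-noise regime.

## 2 Geometric Setup and the Quasi-Potential

Let $\Omega\subset\mathbb R^d$ be open, and let $b:\Omega\to\mathbb R^d$ and $\sigma:\Omega\to\mathbb R^{d\times q}$ be $C^\infty$. The generator of (1) is

$$L_\varepsilon=b\cdot\nabla+\varepsilon D:\nabla^2 .$$

A nonnegative Radon measure $\mu^\varepsilon$ on $\Omega$ is *locally stationary* if $\int L_\varepsilon g\,d\mu^\varepsilon=0$ for all $g\in C_c^2(\Omega)$. The restriction to $\Omega$ of any invariant law has this property.

Throughout, $0<\varepsilon\le1$. The letters $C$ and $\kappa$ denote positive constants that are independent of $\varepsilon$ and $\mu^\varepsilon$ and may change between lines.

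### 2.1 Geometry and Noise Near the Manifold

Let $\mathcal M\subset\Omega$ be a smooth, compact, connected manifold without boundary, of dimension $0<n<d$. Put $m=d-n$. Nearby points are written $y+N(y)r$, where $y\in\mathcal M$ and $N(y)$ is a local orthonormal normal frame. On $\mathcal M$ set

$$B=\nabla b,\qquad B_\perp=N^\top BN,\qquad D_\perp=N^\top DN .$$

**Assumption 2.1** (Attracting manifold of equilibria). *On $\mathcal M$, the drift $b$ vanishes and every eigenvalue of $B_\perp$ has negative real part.*

**Assumption 2.2** (Kalman rank condition). *On $\mathcal M$, the matrix $[\sigma,B\sigma,\dots,B^{d-1}\sigma]$ has rank $d$.*

For $b=-\nabla f$, the first assumption says that $\mathcal M$ consists of local minimizers with positive definite normal Hessian. By the Hautus test, the second says that $\sigma^\top$ annihilates no complex eigenvector of $B^\top$. It holds whenever $D$ is positive definite.

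Let $\phi_t$ be the flow of $b$. The limit map $\pi=\lim_{t\to\infty}\phi_t$ is smooth near $\mathcal M$ (Section A.1). Define

$$\mathcal G\varphi=D:\nabla^2(\varphi\circ\pi)\big|_{\mathcal M},\qquad \Sigma=2\int_0^\infty e^{tB_\perp}D_\perp e^{tB_\perp^\top}dt,\qquad J=(\det\Sigma)^{1/2}.$$

The operator $\mathcal G$ generates Katzenberger's diffusion. The matrix $\Sigma$ solves

$$B_\perp\Sigma+\Sigma B_\perp^\top+2D_\perp=0. \tag{3}$$

**Lemma 2.1.** *Under Assumption 2.1, Assumption 2.2 holds if and only if $\Sigma$ is positive definite and $\mathcal G$ is elliptic at every point of $\mathcal M$.*

The Kalman condition is therefore exactly what a nondegenerate normal Gaussian and an elliptic manifold equation require.

Let $\mathcal G^*$ be the adjoint with respect to the volume $d\mathcal M$. As for every elliptic diffusion on a compact connected manifold, $\ker\mathcal G^*$ is spanned by a smooth positive probability density $\rho$, and the range of $\mathcal G^*$ consists of the functions with integral zero.

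### 2.2 Quasi-Potential and Reversed Drift

**Definition 2.1.** The quasi-potential $V(x)$ is the infimum of $\int_{-\infty}^0|a(t)|^2dt$ over controlled paths in $\Omega$ satisfying

$$\dot\psi=b(\psi)+2\sigma(\psi)a,\qquad \psi(0)=x,\qquad \lim_{t\to-\infty}\operatorname{dist}(\psi(t),\mathcal M)=0 .$$

For positive definite $D$, this is the Freidlin–Wentzell quasi-potential used by LSHH. Write $\mathcal H[W]=b\cdot\nabla W+|\sigma^\top\nabla W|^2$.

**Lemma 2.2.** *Under Assumptions 2.1 and 2.2, the small sublevel sets of $V$ are compact neighborhoods shrinking to $\mathcal M$. On them $V$ is smooth and $\mathcal H[V]=0$. On $\mathcal M$,*

$$V=0,\qquad\nabla V=0,\qquad\nabla^2V=N\Sigma^{-1}N^\top .$$

*The reversed drift $\hat b=-b-2D\nabla V$ also satisfies Assumptions 2.1 and 2.2.*

In particular, $J=\det(\partial_r^2V)^{-1/2}$. We write $\hat\phi_t$ for the flow of $\hat b$ and $\hat\pi$ for its limit map. We work in $O=\{V<5\delta\}$ for a sufficiently small fixed $\delta>0$.

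## 3 The Stationary Density Near the Minima Manifold

We first state the expansion, then identify its coefficients and give the estimate behind it. Proofs are in Appendix B.

### 3.1 The Complete Expansion and the Limiting Measure

**Theorem 3.1** (WKB expansion to all orders). *Under Assumptions 2.1 and 2.2, there are a neighborhood $U=\{V<\delta_0\}$ of $\mathcal M$, a number $\varepsilon_0>0$, and functions $c_0,c_1,\ldots\in C^\infty(\overline U)$ with $c_0>0$, such that the following holds.*

*For $\varepsilon\le\varepsilon_0$, every locally stationary measure with $\mu^\varepsilon(U)>0$ has a smooth density on $U$, of the form*

$$p^\varepsilon=\mu^\varepsilon(U)\,(2\pi\varepsilon)^{-m/2}\,c^\varepsilon\,e^{-V/\varepsilon}. \tag{4}$$

*For all integers $k,\ell\ge0$,*

$$\Big\|c^\varepsilon-\sum_{j=0}^{\ell}\varepsilon^jc_j\Big\|_{C^k(\overline U)}\le C_{k,\ell}\,\varepsilon^{\ell+1}. \tag{5}$$

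*The functions $c_j$ and the constants do not depend on $\mu^\varepsilon$. On $\mathcal M$, $c_0=\rho/J$.*

The case $k=2$, $\ell=0$ gives (2), with error $O(\varepsilon)$.

**Corollary 3.1** (Rate of selection). *Let $\bar\mu^\varepsilon$ be $\mu^\varepsilon$ conditioned on $U$, and put*

$$d\mu_0=c_0\det(\partial_r^2V)^{-1/2}d\mathcal M=\rho\,d\mathcal M .$$

*Then*

$$\Big|\int g\,d\bar\mu^\varepsilon-\int g\,d\mu_0\Big|\le C\varepsilon\|g\|_{C^2(\overline U)},$$

*and the order $\varepsilon$ cannot be improved. The image of $\bar\mu^\varepsilon$ under nearest-point projection onto $\mathcal M$ has density $\rho+O(\varepsilon)$, uniformly on $\mathcal M$.*

### 3.2 Transport and Elliptic Equations for the Coefficients

Following LSHH, define

$$F=\operatorname{div}b+D:\nabla^2V+2\operatorname{div}D\cdot\nabla V,$$

$$\mathcal L_1c=-\hat b\cdot\nabla c+Fc,\qquad \mathcal L_2c=\sum_{i,j}\partial_{ij}(D_{ij}c).$$

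The product rule and $\mathcal H[V]=0$ give

$$L_\varepsilon^*\big(ce^{-V/\varepsilon}\big)=e^{-V/\varepsilon}(\varepsilon\mathcal L_2-\mathcal L_1)c. \tag{6}$$

Set

$$\Theta=\exp\Big(-\int_0^\infty F\circ\hat\phi_t\,dt\Big),\qquad \mathcal E\varphi=\Theta\cdot(\varphi\circ\hat\pi),\qquad \mathcal L_{\rm eff}\varphi=(\mathcal L_2\mathcal E\varphi)|_{\mathcal M}.$$

By Section B.1, $\mathcal E\varphi$ is the unique smooth solution of $\mathcal L_1c=0$ that equals $\varphi$ on $\mathcal M$. Thus $\mathcal L_{\rm eff}$ is the operator obtained by eliminating normal derivatives through the transport equation, as in LSHH.

For any sublevel set $U=\{V<\delta_0\}\subset O$, Laplace's method in the normal fibers gives

$$I^\varepsilon(c):=(2\pi\varepsilon)^{-m/2}\int_Uce^{-V/\varepsilon}dx=\sum_{j=0}^\ell\varepsilon^jI_j(c)+O\big(\varepsilon^{\ell+1}\|c\|_{C^{2\ell+2}}\big). \tag{7}$$

The linear functionals $I_j$ depend only on derivatives of $c$ at points of $\mathcal M$, and $I_0(c)=\int_{\mathcal M}cJ\,d\mathcal M$.

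**Theorem 3.2** (Identification of the coefficients). *Under Assumptions 2.1 and 2.2,*

$$\mathcal L_{\rm eff}\varphi=J^{-1}\mathcal G^*(J\varphi). \tag{8}$$

*Hence $\mathcal L_{\rm eff}$ is elliptic, and its kernel is spanned by $\rho/J$. With $c_{-1}=0$, the system*

$$\mathcal L_1c_j=\mathcal L_2c_{j-1},\qquad (\mathcal L_2c_j)|_{\mathcal M}=0,\qquad \sum_{i=0}^jI_i(c_{j-i})=\mathbf 1_{\{j=0\}}\qquad(j\ge0) \tag{9}$$

*has exactly one solution in $C^\infty(\overline O)$. Its first term is $c_0=\mathcal E(\rho/J)$.*

These are the coefficients in Theorem 3.1.

### 3.3 Derivative Bounds Uniform in the Stepsize

The following estimate is the key to passing from the formal hierarchy (9) to the true density.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, every open neighborhood $O_1\subset O$ of $\mathcal M$ contains an open neighborhood $O_2$ of $\mathcal M$ with the following property. For all small $\varepsilon$, every distributional solution of $\mathcal L_1c=\varepsilon\mathcal L_2c$ in $O_1$ is smooth, and*

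$$\|c\|_{C^k(O_2)}\le C_k\sup_{O_1}|c|\qquad\text{for every }k .$$

Contraction controls derivatives along the fibers of $\hat\pi$, and the noise controls the remaining ones. The coupling between the two is of size $\operatorname{dist}(x,\mathcal M)$, which is too large for noise of size $\varepsilon$ to absorb. We absorb it with a high power of a cutoff that increases along the reversed flow.

### 3.4 Single-Valley Objectives

By the *single-valley setting* we mean the hypotheses of LSHH without their ansatz and without their smoothness assumption on $V$:

- The drift is $b=-\nabla f$, where $f\in C^4(\mathbb R^d)$ is coercive and $\min f=0$.
- The critical set of $f$ equals $\arg\min f$. It is a compact connected $C^4$ manifold $\mathcal M$ with positive definite normal Hessian.
- The matrix $D\in C^2(\mathbb R^d)$ is uniformly positive definite. Equation (1) is well posed and has unique invariant laws $\mu^\varepsilon$, which form a tight family.

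**Proposition 3.2** (Finite smoothness). *In the single-valley setting, $\mathcal G^*\mu_0=0$ has exactly one weak solution among probability measures on $\mathcal M$. It has a positive continuous density $\rho$, and $\mu^\varepsilon\to\mu_0$ weakly.*

With $c_0=\rho/J$, this gives the limiting measure of LSHH and the weak form of the equation $\mathcal G^*(Jc_0)=0$. Its proof is a stationary version of Katzenberger's argument.

In this setting the generator is explicit (compare Z. Li, Wang and Arora 2022). Let $P$ be the orthogonal projection onto the tangent space and let $H=\nabla^2f$. Then

$$\mathcal G\varphi=PDP:\nabla_{\mathcal M}^2\varphi-\sum_{i,j,l}\partial_{ijl}f\;\Xi_{ij}\,(\nabla_{\mathcal M}\varphi)_l,\qquad \Xi=\int_0^\infty\big(e^{-tH}De^{-tH}-PDP\big)dt. \tag{10}$$

In particular, the selected measure depends on the noise only through the values of $D$ on $\mathcal M$.

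**Theorem 3.3** (Expansion on a dense set). *In the single-valley setting, suppose that $f$ and $D$ are smooth and that $D$ is bounded. Then there is an open dense set $G\subset\mathbb R^d$, containing $U$, on which $V$ is smooth and to which all $c_j$ extend smoothly. With $c^\varepsilon$ defined by (4), estimate (5) holds on every compact subset of $G$ for small $\varepsilon$.*

### 3.5 Momentum and Low-Rank Noise as Examples

Let $f$ be smooth, with a compact connected manifold $\mathcal M$ of local minimizers and positive definite normal Hessian. For friction $\gamma>0$ and smooth positive definite $D$, consider

$$dX_t=Y_t\,dt,\qquad dY_t=-(\nabla f(X_t)+\gamma Y_t)\,dt+\sqrt{2\varepsilon D(X_t)}\,d\mathsf W_t .$$

This diffusion is not elliptic, and its drift is not a gradient. The drift vanishes on $\mathcal M\times\{0\}$. The eigenvalues of its linearization solve $\lambda^2+\gamma\lambda+h=0$, where $h$ runs over the eigenvalues of $\nabla^2f$. Exactly $n$ of them vanish, and the others have negative real part. The noise spans the velocity directions, and one application of $B$ supplies the position directions. Hence Theorems 3.1 and 3.2 apply.

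Without momentum, Assumption 2.2 says that $D$ is positive definite on each eigenspace of $\nabla^2f$ separately. For example, on a curve of minimizers with simple Hessian spectrum, a single noise vector suffices if it is nowhere orthogonal to a Hessian eigenvector.

## 4 Discussion: The Scope of the Expansion

**Several valleys.** Theorem 3.1 applies separately to each attracting manifold, even one carrying exponentially small mass. To every order in $\varepsilon$, the rest of the landscape enters only through the number $\mu^\varepsilon(U)$. We do not compute these numbers for competing valleys.

**More degenerate noise.** Assumption 2.2 forces $\operatorname{rank}D\ge n$. For gradient drifts it excludes noise that is purely normal to $\mathcal M$, such as label noise at interpolation. By Lemma 2.1, the limiting generator is not elliptic in that case.

**Smoothness and discretization.** The expansion is proved for $C^\infty$ coefficients, and the series is asymptotic. For $f\in C^4$ and $D\in C^2$ we prove the limiting measure, but not (2). All results concern the diffusion (1), rather than the discrete algorithm.

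## 5 Conclusion

For smooth coefficients, normal attraction and the Kalman condition imply the manifold WKB form to all orders and with all derivatives. Each coefficient is obtained from a transport equation and an elliptic equation on $\mathcal M$. At leading order, the three selection factors found by LSHH multiply to the invariant law of Katzenberger's diffusion.

## References

Hörmander, L. (1967). "Hypoelliptic second order differential equations". *Acta Math.* 119.

Irwin, M. C. (1970). "On the stable manifold theorem". *Bull. London Math. Soc.* 2.

Kohn, J. J. (1973). "Pseudo-differential operators and hypoellipticity". *Proc. Sympos. Pure Math.* 23.

Oleinik, O. A. and E. V. Radkevich (1973). *Second Order Equations with Nonnegative Characteristic Form*. Plenum.

Fenichel, N. (1979). "Geometric singular perturbation theory for ordinary differential equations". *J. Differential Equations* 31.

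Hwang, C.-R. (1980). "Laplace's method revisited: weak convergence of probability measures". *Ann. Probab.* 8.

Day, M. V. and T. A. Darden (1985). "Some regularity results on the Ventcel–Freidlin quasi-potential function". *Appl. Math. Optim.* 13.

Sheu, S.-J. (1986). "Asymptotic behavior of the invariant density of a diffusion Markov process with small diffusion". *SIAM J. Math. Anal.* 17.

Day, M. V. (1987). "Recent progress on the small parameter exit problem". *Stochastics* 20.

Mikami, T. (1988). "Asymptotic expansions of the invariant density of a Markov process with a small parameter". *Ann. Inst. H. Poincaré Probab. Statist.* 24.

Mikami, T. (1990). "Asymptotic analysis of invariant density of randomly perturbed dynamical systems". *Ann. Probab.* 18.

Katzenberger, G. S. (1991). "Solutions of a stochastic differential equation forced onto a manifold by a large drift". *Ann. Probab.* 19.

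Bogachev, V. I., N. V. Krylov and M. Röckner (2001). "On regularity of transition probabilities and invariant measures of singular diffusions under minimal conditions". *Comm. Partial Differential Equations* 26.

Bedrossian, J. and K. Liss (2020). "Quantitative spectral gaps and uniform lower bounds in the small noise limit for Markov semigroups generated by hypoelliptic stochastic differential equations". arXiv:2007.13297.

Cowsik, A., T. Can and P. Glorioso (2022). "Flatter, faster: scaling momentum for optimal speedup of SGD". arXiv:2210.16400.

Li, Z., T. Wang and S. Arora (2022). "What happens after SGD reaches zero loss? A mathematical framework". *ICLR*.

Le Peutrec, D., L. Michel and B. Nectoux (2025). "Eyring–Kramers formula for the mean exit time of non-Gibbsian elliptic processes: the non characteristic boundary case". arXiv:2509.17678.

Mou, C., W. Qi, Z. Shen and Y. Yi (2025). "Quasi-potential of stationary and quasi-stationary densities: existence, regularity, and applications". arXiv:2506.17546.

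Nectoux, B. (2026). "The Eyring–Kramers formula for non-Gibbsian diffusions in a double-well potential". arXiv:2612.22087.

Li, X., Z. Shen, Y.-P. Hsieh and N. He (LSHH). "Minima Selection in Stochastic Optimization: A Long-Time, Small-Stepsize Perspective". Preprint.

## A Auxiliary Results on the Flow, the Quasi-Potential and the Density

### A.1 Stable Fibers

The next lemma is classical (Fenichel 1979). We include the implicit-function proof, in the manner of Irwin (1970), because we need all derivatives on one neighborhood. Let $C_\gamma$ be the space of continuous paths on $[0,\infty)$ with finite norm $\sup_te^{\gamma t}|z(t)|$.

**Lemma A.1.** *Let $Z$ be a $C^{k+1}$ vector field, $1\le k\le\infty$, that vanishes on a compact $C^{k+1}$ manifold $\mathcal M$. Suppose $\nabla Z(y)$ has exactly $m$ eigenvalues with negative real part for each $y\in\mathcal M$, and let $E_y$ be their spectral subspace.*

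*Then there are $\gamma>0$ and trajectories $y+z(t;y,\xi)$ of $Z$, defined for small $\xi\in E_y$, such that $(y,\xi)\mapsto(z,\dot z)$ is $C^k$ with values in $C_\gamma\times C_\gamma$. Moreover,*

$$z(t;y,0)=0,\qquad \partial_\xi z(t;y,0)=e^{t\nabla Z(y)}|_{E_y}.$$

*Proof.* Put $A=\nabla Z(y)$ and let $\Pi$ be the spectral projection onto $E_y$. By compactness, the stable eigenvalues have real part below $-2\gamma$ for some $\gamma>0$, and $\Pi$ is $C^k$ in $y$.

On paths with $z,\dot z\in C_\gamma$, consider the equations

$$\dot z-Z(y+z)=0,\qquad \Pi z(0)=\xi .$$

They are of class $C^k$, because $Z(y+z)=\big(\int_0^1\nabla Z(y+sz)\,ds\big)z$. Their linearization in $z$ at $0$ has the bounded inverse

$$(g,\xi)\mapsto e^{tA}\xi+\int_0^te^{(t-s)A}\Pi g(s)\,ds-\int_t^\infty e^{(t-s)A}(I-\Pi)g(s)\,ds .$$

The implicit function theorem applies, and the local solutions agree by uniqueness. □

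Suppose now that $Z$ satisfies Assumption 2.1. Then $\mathbb R^d=T_y\mathcal M\oplus E_y$. Hence $(y,\xi)\mapsto y+z(0;y,\xi)$ is a $C^k$ diffeomorphism from a neighborhood of the zero section onto a neighborhood of $\mathcal M$. In these coordinates the limit map is $(y,\xi)\mapsto y$. On a fixed compact neighborhood of $\mathcal M$ we therefore have

$$\|\phi_t-\pi\|_{C^j}\le C_je^{-\gamma t}\qquad\text{for every finite }j\le k. \tag{11}$$

### A.2 Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* The matrix $B$ vanishes on $T_y\mathcal M$, and $B_\perp$ is invertible. Hence $\mathbb R^d=\ker B^\top\oplus\operatorname{ran}N$ and $B^\top N=NB_\perp^\top$.

The matrix $\Sigma$ is twice the controllability Gramian of $(B_\perp,N^\top\sigma)$. By the Hautus test, it is positive definite exactly when $\sigma^\top$ annihilates no eigenvector of $B^\top$ with nonzero eigenvalue.

The principal symbol of $\mathcal G$ is $\eta\mapsto|\sigma^\top(\nabla\pi)^\top\eta|^2$. Since $\nabla\pi=\lim_{t\to\infty}e^{tB}$, the map $(\nabla\pi)^\top$ sends $T_y^*\mathcal M$ bijectively onto $\ker B^\top$. So ellipticity is the same test for the eigenvalue zero. □

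*Proof of Lemma 2.2.* **Construction.** Consider the Hamiltonian $\mathsf H(x,p)=b\cdot p+p^\top Dp$. Its vector field vanishes on $\mathcal M\times\{0\}$, with linearization

$$\begin{pmatrix}B&2D\\0&-B^\top\end{pmatrix}.$$

Exactly $m$ eigenvalues have positive real part. For a normal vector $p$, set

$$\Gamma p=2\int_0^\infty e^{tB}De^{tB^\top}p\,dt .$$

The integral converges because $e^{tB}$ is bounded and $e^{tB^\top}p$ decays exponentially. We have $B\Gamma p+2Dp=-\Gamma B^\top p$, so the unstable subspace is $\{(\Gamma p,p):p\text{ normal}\}$. Since $N^\top\Gamma N=\Sigma>0$, the range of $\Gamma$ is complementary to $T_y\mathcal M$.

Apply Lemma A.1 in reversed time. It gives a smooth family of Hamiltonian trajectories $(x(t),p(t))_{t\le0}$ converging exponentially to points $(y,0)$. By the transversality just shown, the family is parametrized by $x=x(0)$ in a neighborhood of $\mathcal M$. The Hamiltonian vanishes along each trajectory. Define

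$$\tilde V(x)=\int_{-\infty}^0p\cdot\dot x\,dt=\int_{-\infty}^0|\sigma^\top p|^2dt .$$

Let a prime denote a derivative with respect to the parameters. Differentiating $\mathsf H=0$ gives $p'\cdot\dot x=\dot p\cdot x'$. Therefore

$$\tilde V'=\int_{-\infty}^0\frac d{dt}(p\cdot x')\,dt=p(0)\cdot x'(0).$$

Thus $\nabla\tilde V(x)=p(0)$ and $\mathcal H[\tilde V]=0$.

On $\mathcal M$, both $\tilde V$ and $\nabla\tilde V$ vanish, and $\nabla^2\tilde V\,\Gamma p=p$ for normal $p$. It follows that $\nabla^2\tilde V=N\Sigma^{-1}N^\top$. In particular, $\tilde V\asymp\operatorname{dist}(\cdot,\mathcal M)^2$ near $\mathcal M$.

**Identification with $V$.** Along a controlled path in this neighborhood,

$$\frac d{dt}\tilde V(\psi)=-|\sigma^\top\nabla\tilde V|^2+2a\cdot\sigma^\top\nabla\tilde V\le|a|^2 .$$

For small $s$, a path that leaves $\{\tilde V<s\}$ therefore costs at least $s$. A path that stays inside and ends at $x$ costs at least $\tilde V(x)$. The Hamiltonian trajectory, with $a=\sigma^\top p$, attains this cost. So $\{V<s\}=\{\tilde V<s\}$, and $V=\tilde V$ there.

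**The reversed drift.** On $\mathcal M$ we have $\hat b=0$ and $\hat B:=\nabla\hat b=-B-2D\nabla^2V$. By (3),

$$N^\top\hat BN=\Sigma B_\perp^\top\Sigma^{-1},$$

which gives Assumption 2.1. If $\hat B^\top\xi=\lambda\xi$ and $\sigma^\top\xi=0$, then $B^\top\xi=-\lambda\xi$, so $\xi=0$. This gives Assumption 2.2. □

### A.3 A Local Exponential Moment Bound

Call $W$ a *strict subsolution* on a neighborhood of $\mathcal M$ if $W$ is $C^2$ there and

$$W\asymp\operatorname{dist}(\cdot,\mathcal M)^2,\qquad \mathcal H[W]\le-\kappa W .$$

Such a function exists. Let $Y=\int_0^\infty e^{tB_\perp^\top}e^{tB_\perp}dt$, and set $W(y+Nr)=\eta\,r^\top Yr$. This definition does not depend on the frame, and

$$\mathcal H[W]=-\eta|r|^2+O(\eta|r|^3+\eta^2|r|^2).$$

Taking $\eta$ and $\delta$ small, we obtain a smooth strict subsolution on $O$ with $W\le V/2$.

**Lemma A.2.** *Let $W$ be any strict subsolution, and suppose $\{W\le2s\}$ is compact in its domain. There are $K$ and $C$ such that, for small $\varepsilon$, every locally stationary measure satisfies*

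$$\int_{\{W\le s\}}e^{W/\varepsilon}d\mu^\varepsilon\le C\,\mu^\varepsilon(W\le K\varepsilon).$$

*Proof.* Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $[0,s]$ and to $0$ on $[2s,\infty)$. The function

$$g=-\int_W^\infty\zeta(t)e^{t/\varepsilon}dt$$

has compact support. Since $\zeta'\le0$,

$$L_\varepsilon g\le\zeta(W)e^{W/\varepsilon}\big(\mathcal H[W]+\varepsilon D:\nabla^2W\big)\le\zeta(W)e^{W/\varepsilon}(C\varepsilon-\kappa W).$$

Choose $K=(C+1)/\kappa$. From $\int L_\varepsilon g\,d\mu^\varepsilon=0$ we get

$$\int_{\{W>K\varepsilon\}}\zeta(W)e^{W/\varepsilon}d\mu^\varepsilon\le Ce^K\mu^\varepsilon(W\le K\varepsilon).$$

On the remaining set, $e^{W/\varepsilon}\le e^K$. □

### A.4 Interior Estimates with Polynomial Loss

**Lemma A.3.** *Let $\mathcal P=X_0+\varepsilon\sum_{i=1}^qX_i^2+\varepsilon h$, where the $X_i$ are real vector fields and $h$ is a real function. Assume that all coefficients are supported in a fixed compact set and are bounded in every $C^k$, uniformly in $\varepsilon$. Assume also that the fields*

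$$\operatorname{ad}_{X_0}^jX_i,\qquad 1\le i\le q,\quad 0\le j<d,$$

*span $\mathbb R^d$ on an open set $O_1$, uniformly in the point and in $\varepsilon$.*

*Then every distributional solution of $\mathcal Pw=0$ in $O_1$ is smooth. For each compact $\mathcal K\subset O_1$ and each $k$, there is $C$ such that*

$$\|w\|_{C^k(\mathcal K)}\le C\varepsilon^{-C}\|w\|_{L^1(O_1)} .$$

*Proof.* Hörmander's theorem states that a sum of squares of smooth vector fields, plus a drift and a potential, is hypoelliptic when the fields and the drift generate the tangent space by brackets. This gives smoothness. For the estimate we follow Kohn's argument and track $\varepsilon$.

Write $A\lesssim A'$ for $A\le C\varepsilon^{-C}A'$. Let $\|\cdot\|_s$ be the $H^s$ norm, and put $\langle\nabla\rangle=(1-\Delta)^{1/2}$. All pseudodifferential operators below preserve real functions and have symbol bounds uniform in $\varepsilon$. Sums over $i$ run from $1$ to $q$.

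Integration by parts gives, for real Schwartz functions $v$,

$$\varepsilon\sum_i\|X_iv\|_0^2\le|\langle\mathcal Pv,v\rangle|+C\|v\|_0^2. \tag{12}$$

For a pseudodifferential operator $S$, we have

$$[\mathcal P,S]=\sum_iS_iX_i+S_0=\sum_iX_iS_i+S_0', \tag{13}$$

where $S_i=2\varepsilon[X_i,S]$, $S_0$ and $S_0'$ have the same order as $S$.

**Step 1: a subelliptic estimate.** Let $v$ be smooth and supported in a fixed compact subset of $O_1$. Put $\mathsf N=\|\mathcal Pv\|_0+\|v\|_0$. By (12), $\|X_iv\|_0\lesssim\mathsf N$ for $i\ge1$. We claim that, for a vector field $Y$ with uniformly smooth coefficients and $0<s\le1/4$,

$$\|Yv\|_{4s-1}\lesssim\mathsf N\quad\Longrightarrow\quad\|[X_0,Y]v\|_{s-1}\lesssim\mathsf N .$$

Let $T=\langle\nabla\rangle^{2s-2}[X_0,Y]$, which has order $2s-1$. Integrating by parts and commuting gives

$$\|[X_0,Y]v\|_{s-1}^2=\langle X_0v,Sv\rangle+\langle Yv,T'v\rangle,\qquad S=(T-T^*)Y+T'',$$

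with $T'$ and $T''$ of order $2s-1$. The last inner product is $\lesssim\mathsf N^2$ in absolute value.

The operator $S$ has order $2s$. The hypothesis gives $\|Sv\|_{2s}\lesssim\mathsf N$, and (13) gives $\|\mathcal PSv\|_{-2s}\lesssim\mathsf N$. Applying (12) to $Sv$ yields $\|X_iSv\|_0\lesssim\mathsf N$. Now substitute $X_0v=\mathcal Pv-\varepsilon\sum_iX_i^2v-\varepsilon hv$ and integrate by parts once. This gives $|\langle X_0v,Sv\rangle|\lesssim\mathsf N^2$, which proves the claim.

Iterating the claim and using the spanning condition, we obtain

$$\|v\|_{s_0}\lesssim\|\mathcal Pv\|_0+\|v\|_0,\qquad s_0=4^{1-d}. \tag{14}$$

**Step 2: iteration.** Take cutoffs $\zeta,\zeta_1,\zeta_2\in C_c^\infty(O_1)$, each equal to $1$ near the support of the preceding one. Let $S$ be any operator of order $s\in\mathbb R$ whose kernel is supported in $(\operatorname{supp}\zeta_1)^2$. By (13),

$$\mathcal PSw=\sum_iX_iS_iw+S_0'w,$$

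where $S_i$ and $S_0'$ are operators of the same kind. Inequality (12), with one integration by parts, gives $\|X_iSw\|_0\lesssim\|\zeta_2w\|_s$. Applying this bound with $S_i$ in place of $S$ gives $\|\mathcal PSw\|_0\lesssim\|\zeta_2w\|_s$.

Take $S=\zeta_1\langle\nabla\rangle^s\zeta$ and use (14). Since $(1-\zeta_1)\langle\nabla\rangle^s\zeta$ is smoothing,

$$\|\zeta w\|_{s+s_0}\lesssim\|\zeta_2w\|_s .$$

Start from $L^1\subset H^{-d}$, iterate finitely many times, and apply Sobolev embedding. □

## B Proofs for Section 3

### B.1 Solving the Transport Equation

On $\mathcal M$ we have $F=\operatorname{tr}B_\perp+\operatorname{tr}(D_\perp\Sigma^{-1})$. Multiplying (3) by $\Sigma^{-1}$ and taking the trace shows that this vanishes. Hence, as LSHH observed in the gradient case,

$$(\mathcal L_1c)|_{\mathcal M}=0\qquad\text{for every }c\in C^1. \tag{15}$$

Since $\hat b\cdot\nabla V=-|\sigma^\top\nabla V|^2$, the small sublevel sets of $V$ are forward invariant under $\hat\phi_t$. The following statements hold on the closure of any of them.

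For smooth $g$ vanishing on $\mathcal M$, put $\mathcal Rg=\int_0^\infty g\circ\hat\phi_t\,dt$. For large $t$,

$$g\circ\hat\phi_t=\int_0^1\nabla g\big(\hat\pi+s(\hat\phi_t-\hat\pi)\big)\,ds\cdot(\hat\phi_t-\hat\pi).$$

Estimate (11), applied to $\hat b$, therefore gives $\|\mathcal Rg\|_{C^k}\le C\|g\|_{C^{k+1}}$. Differentiation along the flow gives

$$-\hat b\cdot\nabla\mathcal Rg=g,\qquad \mathcal R(-\hat b\cdot\nabla w)=w-w\circ\hat\pi .$$

In particular, $\Theta=e^{-\mathcal RF}$ is smooth and positive, equals $1$ on $\mathcal M$, and satisfies

$$\mathcal L_1(\Theta w)=-\Theta\,\hat b\cdot\nabla w. \tag{16}$$

Set $\mathcal Tg=\Theta\mathcal R(g/\Theta)$. Then

$$\mathcal L_1\mathcal E\varphi=0,\qquad \mathcal L_1\mathcal Tg=g,\qquad c=\mathcal E(c|_{\mathcal M})+\mathcal T\mathcal L_1c. \tag{17}$$

### B.2 Proof of Theorem 3.2

**The conjugacy.** Let $\varphi,\psi\in C^\infty(\mathcal M)$. Choose $g\in C_c^\infty(U)$ equal to $\psi\circ\pi$ near $\mathcal M$. Since $\pi$ is constant along the flow, $b\cdot\nabla g=0$ near $\mathcal M$. By (6) and integration by parts,

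$$I^\varepsilon\big(\mathcal E\varphi\cdot\varepsilon^{-1}L_\varepsilon g\big)=I^\varepsilon\big(g\,\mathcal L_2\mathcal E\varphi\big).$$

The term containing $\varepsilon^{-1}b\cdot\nabla g$ is exponentially small. Letting $\varepsilon\to0$ gives

$$\int_{\mathcal M}J\varphi\,\mathcal G\psi\,d\mathcal M=\int_{\mathcal M}J\psi\,\mathcal L_{\rm eff}\varphi\,d\mathcal M,$$

which is (8). The kernel of $\mathcal L_{\rm eff}$ is thus spanned by $\rho/J$, and its range is $\{g:\int gJ\,d\mathcal M=0\}$.

**Stability and uniqueness.** Suppose $(\mathcal L_2c)|_{\mathcal M}=0$, and put $\varphi=c|_{\mathcal M}$. By (17),

$$\mathcal L_{\rm eff}\varphi=-(\mathcal L_2\mathcal T\mathcal L_1c)|_{\mathcal M}.$$

The functional $I_0$ equals $1$ on $\rho/J$, which spans the kernel. Elliptic regularity on $\mathcal M$ therefore gives $\|\varphi\|_{C^k}\le C(\|\mathcal L_{\rm eff}\varphi\|_{C^k}+|I_0(c)|)$. Using (17) again,

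$$\|c\|_{C^k}\le C\big(\|\mathcal L_1c\|_{C^{k+3}}+|I_0(c)|\big)\qquad\text{whenever }(\mathcal L_2c)|_{\mathcal M}=0. \tag{18}$$

This proves uniqueness in (9), by induction on $j$.

**Existence.** The function $c_0=\mathcal E(\rho/J)$ solves level $0$. Suppose $c_0,\dots,c_{j-1}$ have been found. Since $\mathcal L_2c_{j-1}$ vanishes on $\mathcal M$, we may set $\tilde c=\mathcal T\mathcal L_2c_{j-1}$. Then

$$(\varepsilon\mathcal L_2-\mathcal L_1)\Big(\sum_{i<j}\varepsilon^ic_i+\varepsilon^j\tilde c\Big)=\varepsilon^{j+1}\mathcal L_2\tilde c .$$

Apply $I^\varepsilon$. By (6) and the divergence theorem, the left side becomes an exponentially small boundary term. Hence $I_0(\mathcal L_2\tilde c)=0$.

We can therefore solve $\mathcal L_{\rm eff}\varphi=-(\mathcal L_2\tilde c)|_{\mathcal M}$. Take $c_j=\tilde c+\mathcal E\varphi+\lambda c_0$, with $\lambda$ determined by the last equation in (9). □

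### B.3 Proof of Proposition 3.1

By (16), the function $w=c/\Theta$ solves

$$\mathcal Pw:=\hat b\cdot\nabla w+\varepsilon\Theta^{-1}\mathcal L_2(\Theta w)=0. \tag{19}$$

After cutting off the coefficients outside $\overline O$, this operator has the form in Lemma A.3. The $X_i$ are the columns $\sigma_i$ of $\sigma$, and $X_0=\hat b+\varepsilon Y$ for a fixed smooth field $Y$. On $\mathcal M$,

$$\operatorname{ad}_{\hat b}^j\sigma_i=(-\hat B)^j\sigma_i .$$

These vectors span $\mathbb R^d$ by Lemma 2.2. For $\delta$ and $\varepsilon$ small, Lemma A.3 therefore applies throughout $O$. In particular, $w$ is smooth.

**Step 1: adapted coordinates.** Fix $y_0\in\mathcal M$. Let $u$ be $\hat\pi$ followed by a chart of $\mathcal M$ centered at $y_0$, and let $r$ be the normal coordinate. Then $(u,r)$ is a coordinate system near $y_0$, and $\hat b\cdot\nabla u=0$. In these coordinates,

$$\mathcal P=\mathcal P^0+\varepsilon h,\qquad \mathcal P^0=\beta\cdot\partial_r+\varepsilon\big(\tau\tau^\top:\nabla^2+e\cdot\nabla\big),$$

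where $\beta,\tau,e,h$ are smooth and independent of $\varepsilon$, and $\beta(u,0)=0$.

The matrix $\partial_r\beta(0,0)$ has the same spectrum as $N^\top\hat BN$. By Lyapunov's theorem, a linear change of $r$ makes its symmetric part negative definite.

A covector $\xi=(\xi_u,\xi_r)$ at $y_0$ with $\xi_r=0$ is annihilated by $\hat B^\top$. If also $\tau^\top\xi=0$, the Hautus test gives $\xi=0$.

Consequently, on a small closed coordinate ball $\mathbb B=\{|u|^2+|r|^2\le R^2\}\subset O_1$ with $R\le1$,

$$v\cdot(\partial_r\beta)v\le-\kappa_0|v|^2,\qquad |\xi|^2\le C\big(|\tau^\top\xi|^2+|\xi_r|^2\big) \tag{20}$$

for some $\kappa_0>0$. Since $\beta(u,0)=0$, we also have $r\cdot\beta\le-\kappa_0|r|^2$, and every pure $u$-derivative of $\beta$ is $O(|r|)$. The ball does not depend on $k$.

**Step 2: differentiating the equation.** Fix $k$. Let $\alpha$ range over ordered tuples of coordinate indices, and write $w_\alpha=\partial_\alpha w$. For $0\le j\le k$ define nonnegative functions by

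$$A_j^2=\sum_{|\alpha|=j}w_\alpha^2,\qquad T_j^2=\sum_{|\alpha|=j}|\tau^\top\nabla w_\alpha|^2,\qquad E_j^2=\sum_{|\alpha|=j-1}|\partial_rw_\alpha|^2,$$

with $E_0=0$. By (20),

$$A_j^2\le C(T_{j-1}^2+E_j^2)\qquad(j\ge1). \tag{21}$$

Since $\mathcal Pw=0$,

$$\tfrac12\mathcal P^0A_j^2=\varepsilon T_j^2-\sum_{|\alpha|=j}w_\alpha\big([\partial_\alpha,\mathcal P^0]w+\varepsilon\partial_\alpha(hw)\big).$$

Leibniz's rule produces four kinds of terms in the last sum.

- *Exactly one derivative falls on $\beta$.* If it is an $r$-derivative, these terms contribute at least $j\kappa_0E_j^2$ in total, by (20). If it is a $u$-derivative, they are bounded by $C|r|A_jE_j$.
- *At least two derivatives fall on $\beta$.* The remaining derivative of $w$ contains $\partial_r$ and has order below $j$. If $\alpha$ contains an $r$-index, then $|w_\alpha|\le E_j$. Otherwise the derivative of $\beta$ is $O(|r|)$. These terms are thus bounded by $C(E_j+|r|A_j)\sum_{i<j}E_i$.
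- *Exactly one derivative falls on $\tau\tau^\top$.* One factor $\tau$ remains undifferentiated, so these terms are bounded by $C\varepsilon A_jT_j$.
- *All other terms* are bounded by $C\varepsilon A_j\sum_{i\le j}A_i$.

Young's inequality now gives

$$\mathcal P^0A_j^2\ge\kappa_0E_j^2+\varepsilon T_j^2-C_1|r|^2A_j^2-C\sum_{i<j}E_i^2-C\varepsilon\sum_{i\le j}A_i^2. \tag{22}$$

**Step 3: the cutoff absorbs the coupling.** Put $\chi=R^2-|u|^2-|r|^2$ and $\omega_j=\chi^{2(\Lambda+j)}$, where $\Lambda\ge1$ is any integer with $4\Lambda\kappa_0\ge C_1$. From here on, constants may depend on $\Lambda$.

In the interior of $\mathbb B$ we have $0<\chi\le1$ and $\beta\cdot\partial_r\chi\ge2\kappa_0|r|^2$. Hence

$$\mathcal P^0\omega_j\ge\big(C_1|r|^2-C\varepsilon\chi^{-2}\big)\omega_j .$$

The cross term in $\mathcal P^0(\omega_jA_j^2)$ is bounded by $C\varepsilon\chi^{-1}\omega_jA_jT_j$. Set $Q_j=\omega_j(E_j^2+\varepsilon T_j^2)$. Combining these bounds with (22) cancels the term in $|r|^2A_j^2$ and leaves

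$$\mathcal P^0(\omega_jA_j^2)\ge\kappa Q_j-C\sum_{i<j}Q_i-C\varepsilon\chi^{-2}\sum_{i\le j}\omega_iA_i^2. \tag{23}$$

On the region $\chi^2\ge K\varepsilon$, inequality (21) gives

$$\varepsilon\chi^{-2}\omega_jA_j^2\le C\big(Q_{j-1}+K^{-1}Q_j\big)\qquad(j\ge1), \tag{24}$$

with $C$ independent of $K$. Choose $K$ large. On this region, (23) then becomes

$$\mathcal P^0(\omega_jA_j^2)\ge\frac\kappa2Q_j-C\sum_{i<j}Q_i-C\varepsilon\chi^{-2}w^2. \tag{25}$$

**Step 4: the maximum principle.** Let $\Phi=\sum_{j=0}^k\theta^j\omega_jA_j^2$. Multiply (25) by $\theta^j$ and sum over $j$. The coefficient of $Q_i$ is

$$\theta^i\Big(\frac\kappa2-C\sum_{j=i+1}^k\theta^{j-i}\Big),$$

which is positive for a small fixed $\theta>0$. Using (24) once more, we obtain

$$\mathcal P^0\Phi\ge\varepsilon\chi^{-2}(\kappa\Phi-Cw^2)\qquad\text{where }\chi^2\ge K\varepsilon .$$

Consider a maximum point of $\Phi$ on $\mathbb B$. If it lies in this region, it is interior, so $\mathcal P^0\Phi\le0$ and $\Phi\le Cw^2$ there. Otherwise $\omega_j\le(K\varepsilon)^\Lambda$ there for every $j$. In both cases, on the ball $\mathbb B'$ of half the radius,

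$$\|w\|_{C^k(\mathbb B')}\le C\sup_{\mathbb B}|w|+C\varepsilon^{\Lambda/2}\|w\|_{C^k(\mathbb B)} .$$

Lemma A.3 gives $\|w\|_{C^k(\mathbb B)}\le C\varepsilon^{-\nu}\sup_{O_1}|w|$, with $\nu$ independent of $\Lambda$. Taking $\Lambda\ge2\nu$ proves the estimate on $\mathbb B'$. Finitely many open half-balls cover $\mathcal M$, and we let $O_2$ be their union. □

### B.4 Proof of Theorem 3.1

Let $W\le V/2$ be the smooth strict subsolution from Section A.3, and put $\hat W=V-W$ on $O$. Then $V/2\le\hat W\le V$. Expanding $\mathcal H[V-\hat W]$ and using $\mathcal H[V]=0$ gives

$$\hat b\cdot\nabla\hat W+|\sigma^\top\nabla\hat W|^2=\mathcal H[W]\le-\kappa\hat W. \tag{26}$$

Apply Proposition 3.1 to $O_1=\{\hat W<\delta/8\}$, and choose $\delta_0$ so that $\overline U\subset O_2$.

Normalize $\mu^\varepsilon(U)=1$, and define the distribution $c^\varepsilon=(2\pi\varepsilon)^{m/2}e^{V/\varepsilon}\mu^\varepsilon$ on $O$. By (6), it solves $\mathcal L_1c^\varepsilon=\varepsilon\mathcal L_2c^\varepsilon$. It is therefore a smooth nonnegative function, and $I^\varepsilon(c^\varepsilon)=1$. Let $w=c^\varepsilon/\Theta$.

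**Step 1: a rough bound.** The Hamiltonian is convex in the gradient, so $W_*=\frac{15}{16}V+\frac1{16}W$ is a strict subsolution. The set $\{W_*\le2\delta\}$ is compact in $O$. On $\{V\le\delta\}$ we have $W_*\le V\le W_*+\delta/16$.

For small $\varepsilon$, the set $\{W_*\le K\varepsilon\}$ in Lemma A.2 lies in $U$. That lemma gives

$$\|w\|_{L^1(V\le\delta)}\le Ce^{\delta/(16\varepsilon)} .$$

By Lemma A.3, for small $\varepsilon$,

$$w\le e^{\delta/(8\varepsilon)}\qquad\text{on }\{V\le\delta/2\}. \tag{27}$$

**Step 2: a barrier.** By (19) and (26),

$$\mathcal P(1+\hat W)\le-\kappa\hat W+C\varepsilon,\qquad \mathcal Pe^{\hat W/\varepsilon}\le e^{\hat W/\varepsilon}\big(C-\kappa\hat W/\varepsilon\big).$$

Fix a new constant $K$ so that both right sides are negative when $\hat W\ge K\varepsilon$. Define

$$M_\varepsilon=\max_{\{\hat W\le K\varepsilon\}}w,\qquad \Psi=M_\varepsilon(1+\hat W)+e^{(\hat W-\delta/8)/\varepsilon}.$$

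On the compact shell $\{K\varepsilon\le\hat W\le\delta/4\}$ we have $\Psi>0$ and $\mathcal P\Psi<0$. On its inner boundary, $w\le\Psi$ by the definition of $M_\varepsilon$. On its outer boundary, $w\le\Psi$ by (27).

Suppose the maximum $t$ of $w/\Psi$ on the shell exceeded $1$. Then $w-t\Psi$ would have an interior maximum equal to zero, at which $\mathcal P(w-t\Psi)\le0$. This contradicts $\mathcal P(w-t\Psi)=-t\mathcal P\Psi>0$. Hence $w\le\Psi$ on the shell, and so $w\le CM_\varepsilon+1$ on $O_1$. Proposition 3.1 gives

$$\|w\|_{C^k(\overline U)}\le C_k(M_\varepsilon+1). \tag{28}$$

**Step 3: normalization.** Suppose $M_\varepsilon\ge1$. By (28) with $k=1$, we have $w\ge M_\varepsilon/2$ on a ball in $U$ of fixed radius, whose center is within $C\sqrt\varepsilon$ of $\mathcal M$. The integral of $(2\pi\varepsilon)^{-m/2}e^{-V/\varepsilon}$ over such a ball is bounded below for small $\varepsilon$. Hence $1=I^\varepsilon(\Theta w)\ge\kappa M_\varepsilon$.

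Thus $M_\varepsilon$ is bounded in all cases, and

$$\|c^\varepsilon\|_{C^k(\overline U)}\le C_k\qquad\text{for every }k. \tag{29}$$

None of the smallness conditions on $\varepsilon$ depended on $k$.

**Step 4: all orders.** Take the $c_j$ from Theorem 3.2. Put $R_{-1}=c^\varepsilon$ and $R_\ell=c^\varepsilon-\sum_{j\le\ell}\varepsilon^jc_j$. We show by induction that $R_\ell=O(\varepsilon^{\ell+1})$ in every $C^k(\overline U)$. The case $\ell=-1$ is (29).

By (15), $\mathcal L_2c^\varepsilon$ vanishes on $\mathcal M$. Together with (7) and (9), this gives, for $\ell\ge0$,

$$\mathcal L_1R_\ell=\varepsilon\mathcal L_2R_{\ell-1},\qquad(\mathcal L_2R_\ell)|_{\mathcal M}=0,\qquad I^\varepsilon(R_\ell)=O(\varepsilon^{\ell+1}).$$

By the induction hypothesis, $R_\ell=R_{\ell-1}-\varepsilon^\ell c_\ell$ is $O(\varepsilon^\ell)$ in $C^2$. So (7) gives

$$|I_0(R_\ell)|\le|I^\varepsilon(R_\ell)|+C\varepsilon\|R_\ell\|_{C^2}\le C\varepsilon^{\ell+1}.$$

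Finally, (18) yields

$$\|R_\ell\|_{C^k}\le C\varepsilon\|R_{\ell-1}\|_{C^{k+5}}+C\varepsilon^{\ell+1}\le C\varepsilon^{\ell+1}. \qquad\square$$

### B.5 Proof of Corollary 3.1

By (5) and (7),

$$\int g\,d\bar\mu^\varepsilon=I^\varepsilon(gc^\varepsilon)=I_0(gc_0)+O(\varepsilon\|g\|_{C^2}).$$

Laplace's method in each normal fiber shows that the projected density is $Jc_0+O(\varepsilon)=\rho+O(\varepsilon)$, uniformly on $\mathcal M$.

For $g=\operatorname{dist}(\cdot,\mathcal M)^2$, the same computation gives

$$\int g\,d\bar\mu^\varepsilon=\varepsilon\int\operatorname{tr}\Sigma\,d\mu_0+O(\varepsilon^2).$$

Since $\int g\,d\mu_0=0$ and $\operatorname{tr}\Sigma>0$, the rate is optimal. □

### B.6 Proof of Proposition 3.2

**The generator.** Here $b\in C^3$. Lemma A.1 gives $\pi\in C^2$, and (11) holds for $j\le2$.

Fix $y\in\mathcal M$ and $v\in\mathbb R^d$. Let $x_1(t)$ and $x_2(t)$ be the first and second $s$-derivatives of $\phi_t(y+sv)$ at $s=0$. They satisfy

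$$x_1=e^{-tH}v,\qquad \dot x_2=-Hx_2-\nabla^3f[x_1,x_1],\qquad x_2(0)=0 .$$

Since $PH=0$, we obtain $\nabla\pi=P$ and

$$P\,\nabla^2\pi[v,v]=-\int_0^\infty P\,\nabla^3f[e^{-tH}v,e^{-tH}v]\,dt .$$

Differentiating $\nabla f=0$ twice along $\mathcal M$ shows that $P\nabla^3f[Pv,Pv]=0$. Applying the chain rule to $\varphi\circ\pi$ and summing over the columns $v$ of $\sigma$ gives (10). In particular, $\mathcal G$ is elliptic with $C^1$ coefficients.

**Uniqueness.** By Schauder theory, $\mathcal G:C^{2,1/2}(\mathcal M)\to C^{0,1/2}(\mathcal M)$ is Fredholm of index zero. By the strong maximum principle, its kernel consists of the constants. Its range therefore has codimension one, so at most one probability measure annihilates it.

A nonzero nonnegative weak solution of an elliptic Fokker–Planck equation with locally Lipschitz coefficients, on a connected domain, has a continuous and strictly positive density (Bogachev, Krylov and Röckner 2001, Section 2). Applied in charts, this gives the assertion about $\rho$.

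**Convergence.** By tightness, every sequence $\varepsilon\to0$ has a subsequence along which $\mu^\varepsilon$ converges to a probability measure $\mu$. This limit satisfies $\int\nabla f\cdot\nabla g\,d\mu=0$ for $g\in C_c^2$. By coercivity we may take $g=(s-f)_+^3$ for any $s>0$. It follows that $\nabla f=0$ almost everywhere for $\mu$, so $\mu(\mathcal M)=1$.

For small $\eta$, the function $\eta f$ is a strict subsolution near $\mathcal M$. The proof of Lemma A.2 needs only continuous coefficients. For a small fixed $s$, it shows that $\mu^\varepsilon(s/2\le\eta f\le s)$ is exponentially small.

Given $\varphi\in C^2(\mathcal M)$, choose $g\in C_c^2(\{\eta f<s\})$ equal to $\varphi\circ\pi$ on $\{\eta f\le s/2\}$. On that set $b\cdot\nabla g=0$. Therefore

$$0=\varepsilon^{-1}\int L_\varepsilon g\,d\mu^\varepsilon=\int D:\nabla^2g\,d\mu^\varepsilon+o(1)\longrightarrow\int\mathcal G\varphi\,d\mu .$$

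Every limit point thus solves $\mathcal G^*\mu=0$. This proves existence, and uniqueness gives convergence of the whole family. □

### B.7 Proof of Theorem 3.3

We use Lemma 1.1 and Theorems A and D of Mou et al. (2025). They apply to tight stationary laws with elliptic noise when the maximal attractor is both a Freidlin–Wentzell equivalence class and a normally contracting manifold. For smooth coefficients, they give the following on $\{V<\liminf_{|x|\to\infty}V\}$:

- $\varepsilon\log p^\varepsilon\to-V$ locally uniformly.
- There is an open dense subset $G\supset\mathcal M$ on which $V$ is $C^3$ and $\mathcal H[V]=0$. Every forward orbit of $\hat b$ starting in $G$ stays in $G$ and approaches $\mathcal M$.

Their hypotheses hold here. The manifold $\mathcal M$ attracts bounded sets, because $f$ is coercive and has no other critical points. It is an equivalence class, because a path in $\mathcal M$ traversed in time $T$ costs $O(1/T)$. It is normally contracting, because its points are fixed and the normal Hessian is positive definite.

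Finally, $\frac d{dt}f(\psi)\le\sup\|D\|\,|a|^2$ along controlled paths. Hence $V\ge f/\sup\|D\|$, and the set on which their results hold is all of $\mathbb R^d$. Replacing $G$ by $G\cup U$, we may assume $U\subset G$.

**Smoothness.** The graph of $\nabla V$ over $G$ is invariant under the backward Hamiltonian flow, which projects to $\hat\phi_t$. Given $x\in G$, choose $T$ with $\hat\phi_T(x)\in U$. Near $x$, the graph is the image of a piece of the smooth graph over $U$ under the time-$T$ Hamiltonian flow. It is therefore a smooth manifold. Since it is also a $C^1$ graph, its projection onto $x$ is a local diffeomorphism, and $\nabla V$ is smooth.

The equations $\mathcal L_1c_j=\mathcal L_2c_{j-1}$ are linear ODEs along $\hat\phi_t$. They extend the $c_j$ smoothly from $U$ to $G$.

**The remainder.** On $G$ we have

$$(\varepsilon\mathcal L_2-\mathcal L_1)R_\ell=-\varepsilon^{\ell+1}\mathcal L_2c_\ell. \tag{30}$$

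Proposition 3.2 gives $\mu^\varepsilon(U)\to1$. The logarithmic asymptotics then give $|R_\ell|\le e^{o(1)/\varepsilon}$ locally uniformly on $G$.

Let $\mathcal K\subset G$ be compact. Since $U$ is forward invariant, there is $T$ with $\hat\phi_T(\mathcal K)\subset U$. Let $\mathcal K'\subset G$ be a compact neighborhood of $\bigcup_{0\le t\le T}\hat\phi_t(\mathcal K)$.

On $\mathcal K'$, the operator in (30) is a bounded potential plus the generator of a diffusion with drift $\hat b+O(\varepsilon)$ and noise $\sqrt{2\varepsilon}\,\sigma$. Start this diffusion in $\mathcal K$. By Gronwall's lemma and the exponential martingale inequality, it stays inside $\mathcal K'$ until time $T$ and ends in $U$, except with probability at most $Ce^{-\kappa/\varepsilon}$.

Apply the Feynman–Kac formula up to the earlier of $T$ and the exit time from $\mathcal K'$. Using (5) on $U$, we get

$$\sup_{\mathcal K}|R_\ell|\le C\varepsilon^{\ell+1}+Ce^{(o(1)-\kappa)/\varepsilon}\le C\varepsilon^{\ell+1}.$$

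For derivatives, rescale (30) on balls of radius $\varepsilon$ and multiply by $\varepsilon$. The resulting equation is uniformly elliptic with uniformly smooth coefficients. Interior Schauder estimates, with the last bound on a slightly larger compact set, give

$$\|R_\ell\|_{C^k(\mathcal K)}\le C\varepsilon^{\ell+1-k}.$$

Apply this with $\ell+k$ in place of $\ell$. Since $R_\ell-R_{\ell+k}=O(\varepsilon^{\ell+1})$ in $C^k(\mathcal K)$, estimate (5) holds on $\mathcal K$. □
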